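\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\price}{\mathrm{price}}

\title{The Limits of Deterministic Coordination Mechanisms\\ for Min-Sum Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the coordination ratio $(3+\sqrt5)/2\approx 2.618$ of Proportional Sharing for the scheduling game $R||\sum w_jC_j$ can be improved without randomization. We prove that every deterministic strongly local mechanism has ratio at least $8(1+\sqrt3)/9\approx 2.428$. The machines may preempt, idle, delay finished jobs, read job identifiers and run different policies. The previous lower bound covering preemptive policies was $13/6\approx 2.167$ (STOC 2011), and it required the policies to be anonymous and prompt.

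For unit weights our bound is exact. It is attained, also in congestion games, by sharing each machine equally and slowing it down whenever at most three jobs remain. Prompt deterministic strongly local mechanisms cannot go below $5/2$. We also show that the optimal constant is out of reach of Kashaev's vector fitting technique: its semidefinite program cannot certify a ratio of $2.47$ for any deterministic strongly local mechanism, even with unit weights.

For general weights, we prove that Proportional Sharing is optimal among the deterministic strongly local mechanisms that are scale-free and satisfy independence of irrelevant alternatives. Without the latter axiom it is not optimal, as we give a deterministic policy with ratio below $2.614$.
\end{abstract}

\section{Introduction}
When jobs choose their machines selfishly, a designer can influence the outcome by deciding how each machine serves the jobs that come to it. A collection of such policies is called a coordination mechanism \cite{CKN04}. Its quality is measured by the coordination ratio, which compares the cost of a worst equilibrium to the cost of an optimal schedule. The mechanism is \emph{strongly local} if a machine sees only the identifiers and weights of its own jobs, together with their processing times on that machine.

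For $R||\sum w_jC_j$, Cole, Correa, Gkatzelis, Mirrokni and Olver \cite{CCG11} proved that \emph{Smith's Rule} has ratio $4$, that the preemptive policy \emph{Proportional Sharing} has ratio $(3+\sqrt5)/2$, and that the randomized policy \emph{Rand} has ratio at most $32/15$. With unit weights, Proportional Sharing becomes \emph{Equal Sharing} and its ratio drops to $5/2$. Kashaev \cite{Kas25} extended the first three bounds to congestion games. His proofs all fit vectors to the dual of one semidefinite program.

The analyses of Proportional Sharing and Equal Sharing are tight, but this does not exclude better deterministic policies. Two general lower bounds are proved in \cite{CCG11}. Both assume that the policies are \emph{prompt}, meaning that a machine works at full speed and releases every job as soon as it is finished. They are $4$ for non-preemptive policies and $13/6$ for anonymous ones. Promptness is a real restriction, since the advantage of Proportional Sharing over Smith's Rule comes precisely from making jobs wait longer. In this paper we ask what can be achieved when every kind of waiting is allowed.

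\subsection*{Our contributions}
All mechanisms below are deterministic and strongly local. The lower bounds hold for pure Nash equilibria on unrelated machines. The upper bounds hold for coarse-correlated equilibria in the congestion model of \cite{Kas25}. Let
\[\rho^*:=\frac{8(1+\sqrt3)}{9}\approx 2.428,\qquad \varphi:=\frac{1+\sqrt5}{2},\qquad \varphi^2=\frac{3+\sqrt5}{2}\approx 2.618 .\]

Our main result is that no mechanism has coordination ratio below $\rho^*$, even with unit weights (Theorem~\ref{thm_lower}), and that $\rho^*$ is achievable for unit weights (Theorem~\ref{thm_upper}). The optimal policy is Equal Sharing with the machine running at about $65\%$, $95\%$ and $97\%$ of its speed when respectively one, two and three jobs remain. It does not need to know the processing times, and it always admits a pure equilibrium. Some waste is necessary, since no prompt mechanism beats $5/2$ (Theorem~\ref{thm_prompt}).

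The analysis of the optimal policy uses the fact that the number of jobs on a machine is an integer. The semidefinite program of \cite{Kas25} does not capture this. We show that every mechanism has a unit-weight instance with an equilibrium costing more than $2.47$ times the value of that program (Theorem~\ref{thm_sdp}).

For general weights, we show that $\varphi^2$ is the best possible ratio under two axioms (Theorem~\ref{thm_iia}). The first is that the policies do not depend on the units of time and weight. The second is independence of irrelevant alternatives: other jobs never reverse the order in which two given jobs complete. Proportional Sharing satisfies both. We then show that dropping the second axiom allows a ratio below $2.614$ (Theorem~\ref{thm_delayed}). The gain is small, and its purpose is to show that Proportional Sharing is not optimal in general. We do not determine the optimal ratio for general weights without the axioms.

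\begin{center}
\begin{tabular}{llcc}
Weights & Mechanisms & Lower bound & Upper bound\\ \hline
unit & all & $\rho^*$ & $\rho^*$\\
unit & prompt & $5/2$ & $5/2$ \cite{CCG11}\\
general & satisfying both axioms & $\varphi^2$ & $\varphi^2$ \cite{CCG11,Kas25}\\
general & all & $\rho^*$ & $2.614$
\end{tabular}
\end{center}

\subsection*{Further related work}
Abed, Correa and Huang \cite{ACH14} prove that $\varphi^2$ is optimal, even with randomization, when a player may own several jobs. That bound does not extend to one job per player, where Rand does better. Lower bounds for whole classes of policies under the makespan objective appear in \cite{AJM08}. For the online problem studied in \cite{Kas25}, the ratio $4$ was shown to be optimal in \cite{BK25}.

Delays act like tolls that count towards the social cost. Tolls in atomic congestion games are studied in \cite{CKK10}, and deliberately increased latencies in non-atomic routing in \cite{CMP14}. The work of \cite{PCFM21} finds optimal local tolls by optimizing over smoothness inequalities, in a model where tolls are not part of the social cost. Our unit-weight policy follows the same design principle.

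The idea that smoothness inequalities are necessary as well as sufficient goes back to \cite{Rou15,NR10}. Layered instances in which every job has an equilibrium machine and an optimal machine are used in \cite{CFK11,BV17}. We adapt these ideas to unknown policies that need not scale with the processing times. Removing the influence of identifiers by Ramsey's theorem is a standard device in distributed computing \cite{NS95}.

\section{Preliminaries}

\paragraph{Scheduling.} Every job has a distinct identifier $j\in\mathbb N$, a weight $w_j>0$ and a processing time $p_{ij}\in(0,\infty]$ on each machine $i$. Its Smith ratio is $\delta_{ij}=p_{ij}/w_j$. A job picks a machine with $p_{ij}<\infty$ so as to minimize its completion time $C_j(x)$, where $x$ denotes the assignment. The social cost is $C(x)=\sum_jw_jC_j(x)$.

\paragraph{Congestion model.} In the model of \cite{Kas25}, a player $j$ picks a set $x_j$ of resources from a given collection. Each resource $e$ acts as a machine, and $C_j(x)$ is the sum of the completion times of $j$ on the resources in $x_j$. An optimal solution $x^*$ orders the players on each resource by Smith ratio \cite{Smi56}. Writing $O_e(t)=\{j: e\in x^*_j,\ \delta_{ej}\ge t\}$, its cost is
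\begin{equation}\label{eq_opt}
\OPT=\sum_e\int_0^\infty\Big(\sum_{j\in O_e(t)}w_j^2+\sum_{\substack{j,k\in O_e(t)\\ j<k}}w_jw_k\Big)\,dt .
\end{equation}
Indeed, a player contributes $w_jp_{ej}$ on each of its resources, and a pair sharing $e$ contributes $w_jw_k\min\{\delta_{ej},\delta_{ek}\}$.

\paragraph{Coordination mechanisms.} A \emph{policy} maps every finite set of triples (identifier, weight, processing time) to completion times that are achievable on one machine, allowing preemption, idling and delayed release. A \emph{mechanism} specifies, for every number $m$ of machines, one policy for each of the $m$ machines. Mechanisms are thus always deterministic and strongly local. Our lower bounds use only two consequences of achievability: no job completes before its own processing time, and some job completes no earlier than the total processing time. We consider three optional properties of the policies.
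\begin{itemize}
\item \emph{Promptness}, of which we only use that no job completes later than the total processing time.
\item \emph{Scale-freeness}: multiplying all weights by $\alpha>0$ and all processing times by $\alpha'>0$ multiplies all completion times by $\alpha'$.
\item \emph{Independence of irrelevant alternatives (IIA)}: if job $j$ completes strictly before job $k$ in some set, then $k$ does not complete strictly before $j$ in any other set containing the same two triples.
\end{itemize}

\paragraph{Coordination ratio and smoothness.} The coordination ratio is the supremum of $C(x)/\OPT$ over all instances and equilibria $x$. Suppose that $\mu<1$ and that every pure assignment $x$ satisfies
\begin{equation}\label{eq_smooth}
\sum_jw_jC_j(x_{-j},x^*_j)\le\lambda\,\OPT+\mu\,C(x).
\end{equation}
Taking expectations shows that every coarse-correlated equilibrium, and hence every pure or mixed Nash equilibrium, costs at most $\frac{\lambda}{1-\mu}\OPT$ \cite{Rou15}.

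\paragraph{The semidefinite relaxation.} For scheduling, the relaxation of \cite{Kas25} chooses a unit vector $u_0$ and a vector $u_{ij}$ for every pair with $p_{ij}<\infty$. All inner products must be non-negative, $\|u_{ij}\|^2=\langle u_0,u_{ij}\rangle$, and $\sum_i\|u_{ij}\|^2=1$ for every $j$. It minimizes
\[\sum_{i,j}w_jp_{ij}\|u_{ij}\|^2+\sum_i\sum_{j<k}w_jw_k\min\{\delta_{ij},\delta_{ik}\}\langle u_{ij},u_{ik}\rangle .\]
We denote its value by $\SDP\le\OPT$. Its dual is called \emph{(SDP-SR)}. A vector fitting proof of a ratio $\rho$ constructs a dual solution of value at least $C(x)/\rho$, and therefore shows $C(x)\le\rho\,\SDP$.

\paragraph{Outline of the paper.} Section~\ref{sec_tool} develops the tool behind all our lower bounds. Section~\ref{sec_unit} treats unit weights and Section~\ref{sec_weighted} treats general weights.

\section{The lower bound technique}\label{sec_tool}

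\subsection{High-level view of the approach}
Fix a mechanism whose pure equilibria all cost at most $\rho\,\OPT$, where $\rho<\infty$. To build a bad instance, we offer each job a second machine on which it is short. We then \emph{block} that machine with new jobs, so that the job does not want to move there. The new jobs have to be blocked in turn, which leads to a tree.

We charge such a tree $\rho$ times the cost it adds to the optimum, minus the cost it adds to the equilibrium. Since the mechanism has ratio $\rho$, blocking cannot be too cheap. The cheapest prices then satisfy inequalities resembling \eqref{eq_smooth}, and each of our lower bounds combines a few of them.

Everything in this section remains valid if the assumption on the mechanism and all the objects defined below are restricted to unit weights.

\subsection{Removing the identifiers}
A \emph{configuration} is a finite list $a=(a_1,\dots,a_k)$ of pairs (weight, processing time). We write $a-r$ for the list with its $r$-th entry removed. A \emph{role of $a$} is a pair $R=(a,r)$ with $1\le r\le k$, and we write $a_r=(w(R),p(R))$. For a machine $i$ and identifiers $j_1<\dots<j_k$, let $f_R(i,j_1,\dots,j_k)$ be the completion time of $j_r$ when machine $i$ holds exactly these jobs, with parameters $a_1,\dots,a_k$.

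\begin{lemma}\label{lem_ramsey}
One can assign to every role $R$ a number $c(R)\ge p(R)$, and a direction (non-decreasing or non-increasing) for each argument of $f_R$, with the following property. For every finite set $\mathcal R$ of roles, every $n$ and every $\varepsilon>0$, there are a number $m$, a set of $n$ of the $m$ machines, and a set of $n$ identifiers, on which each $f_R$ with $R\in\mathcal R$ is within $\varepsilon$ of $c(R)$ and is monotone in every argument in the assigned direction.
\end{lemma}
\begin{proof}
If the jobs of $a$ can use only machine $i$, the unique assignment is an equilibrium. Hence $f_R$ takes its values in a compact interval with left endpoint $p(R)$ that depends only on $R$ and $\rho$.

Fix $(\mathcal R,n,\varepsilon)$, and cut each of these intervals into pieces of length at most $\varepsilon/2$. For each $R\in\mathcal R$ with a configuration of length $k$, consider the following colorings.
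\begin{itemize}
\item Color one machine and $k$ identifiers by the piece containing $f_R$.
\item Color two machines and $k$ identifiers by whether $f_R$ is larger on the second machine.
\item For each $s\le k$, color one machine and $k+1$ identifiers by whether $f_R$ is larger when the $s$-th identifier is omitted than when the $(s+1)$-st is omitted.
\end{itemize}
For large $m$, repeated use of the product Ramsey theorem \cite{GRS90} gives $n$ machines and $n$ identifiers on which all these finitely many colorings are constant. Thus some choice of numbers and directions works for $(\mathcal R,n,\varepsilon/2)$.

The space of all choices is a product of compact intervals and finite sets, so it is compact. Let $K(\mathcal R,n,\varepsilon)$ be the closure of the set of choices that work for $(\mathcal R,n,\varepsilon/2)$. Every point of it works for $(\mathcal R,n,\varepsilon)$. Any finitely many of these closed sets contain another one, which is non-empty. They therefore have a common point.
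\end{proof}

We fix such a choice and let $\kappa(R):=w(R)\,c(R)$ be the cost of a role. Letting $\varepsilon\to0$ shows that every non-empty configuration has a role whose time $c(R)$ is at least the total processing time.

\subsection{Blocking trees}
A role $B$ \emph{blocks} a role $R$ if $B=R$, or if $w(B)=w(R)$ and $c(B)>c(R)$. A \emph{tree for $R$} is a finite object defined recursively. It consists of
\begin{itemize}
\item a role $B=(b,s)$ that blocks $R$,
\item a number $\theta\in\{1,2\}$, which is the number of jobs per blocked machine in the optimum,
\item a tree $\tau_Q$ for every role $Q$ of $b-s$.
\end{itemize}
The recursion stops when $b$ has length one. The price of this tree $\tau$ is
\[\price(\tau):=\rho\,w(B)\,p(B)\,\frac{\theta+1}{2}+\frac1\theta\sum_{Q\text{ role of }b-s}\big(\price(\tau_Q)-\kappa(Q)\big).\]
Let $Z(R)$ be the infimum of the prices of the trees for $R$. A lone job of weight $w(R)$ and processing time $p>c(R)$ blocks $R$, so $Z(R)\le\rho\,\kappa(R)$.

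\begin{lemma}\label{lem_tree}
Every configuration $a$ satisfies $\sum_{R\text{ role of }a}\big(Z(R)-\kappa(R)\big)\ge0$.
\end{lemma}
\begin{proof}
Fix a tree $\tau_R$ for every role $R$ of $a$. A \emph{batch} is a set of machines that all carry copies of the same configuration. The jobs in a given position of that configuration form a \emph{population}, so each population has a role.

Start with a batch of $N$ machines carrying $a$, where $N$ is chosen to make all the numbers below integral. Consider a population $P$ of $n$ jobs with role $R$, whose tree starts with $B=(b,s)$ and $\theta$. Open a new batch of $n/\theta$ machines carrying $b-s$, and let every job of $P$ use any of them with processing time $p(B)$. Continue with the new populations and their trees. Each job can use only its own machine and the batch opened for its population. Let $x$ be the assignment in which all jobs stay on their own machines.

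During the construction we maintain a linear order on the machines, in which batches are intervals, and one on the jobs, in which populations are intervals. The populations of a batch always appear in the order of their positions. We insert the batch opened for $P$ as follows.
\begin{itemize}
\item Suppose $c(B)>c(R)$. The new populations for the positions of $b$ below $s$ go before all existing jobs, and the others go after all existing jobs. The new machines go last.
\item Suppose $B=R$, so that the batch on which $P$ sits carries $b$. For each position $t\ne s$, the new population for position $t$ of $b$ goes directly next to the population in position $t$ of that batch. It goes after it if $f_R$ is non-decreasing in its $t$-th identifier, and before it otherwise. The new machines go last if $f_R$ is non-decreasing in the machine, and first otherwise.
\end{itemize}
In both cases, a job of $P$ that moves to a new machine takes the role $B$ there.

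Apply Lemma~\ref{lem_ramsey} to the finitely many roles involved, and assign actual machines and identifiers according to the two orders. In the first case, moving is strictly worse once $\varepsilon$ is small. In the second case, we can pass from the current arguments of $f_R$ to the arguments after the move by changing one at a time. The identifiers stay in increasing order, and no change decreases $f_R$. Hence $x$ is a pure equilibrium.

Now move every population to the batch opened for it, with $\theta$ jobs per machine. Under Smith's Rule this costs $w(B)p(B)(\theta+1)/2$ per job of $P$. Let $A\ge\OPT$ be the total cost of this assignment, and let $K$ be the sum of $\kappa$ over the roles of all jobs in $x$. Unfolding the definition of the price gives
\[N\sum_{R\text{ role of }a}\big(\price(\tau_R)-\kappa(R)\big)=\rho A-K .\]
We have $C(x)\le\rho A$, and $C(x)\to K$ as $\varepsilon\to0$. The right-hand side is thus non-negative. It remains to take the infimum over the trees.
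\end{proof}

In particular, every $Z(R)$ is finite. The next lemma is all that we will need.

\begin{lemma}\label{lem_key}
The number $\nu:=\sup_RZ(R)/\kappa(R)$ lies in $[1,\rho]$. If $B=(b,s)$ blocks $R$ and $\theta\in\{1,2\}$, then
\begin{equation}\label{eq_key}
Z(R)\le\rho\,w(B)\,p(B)\,\frac{\theta+1}{2}+\frac1\theta\sum_{Q\text{ role of }b-s}\big(Z(Q)-\kappa(Q)\big).
\end{equation}
Moreover, with $\mu:=1-1/\nu\in[0,1)$, every role $Q$ satisfies
\begin{equation}\label{eq_mu}
Z(Q)-\kappa(Q)\le\mu\,Z(Q)\le(\nu-1)\,\kappa(Q).
\end{equation}
\end{lemma}
\begin{proof}
We have seen that $\nu\le\rho$. Lemma~\ref{lem_tree} for a configuration of length one gives $\nu\ge1$. Inequality \eqref{eq_key} follows by taking infima over the subtrees, and both parts of \eqref{eq_mu} follow from $Z(Q)\le\nu\,\kappa(Q)$.
\end{proof}

\section{The optimal mechanism for unit weights}\label{sec_unit}
All weights in this section equal one. We write $p^{(k)}$ for the configuration of $k$ jobs with processing time $p$.

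\subsection{The lower bound}

\begin{theorem}\label{thm_lower}
Every deterministic strongly local mechanism has coordination ratio at least $\rho^*=8(1+\sqrt3)/9$, even for pure equilibria of $R||\sum C_j$.
\end{theorem}
\begin{proof}
Let the ratio be $\rho<\infty$, and take $Z,\nu,\mu$ from Lemma~\ref{lem_key}. Fix $p>0$, and let $z_k$ be the maximum of $Z(R)/(\rho p)$ over the roles $R$ of $p^{(k)}$, with $z_0:=0$. Every role blocks itself, so \eqref{eq_key} and \eqref{eq_mu} give
\[z_{k+1}\le\frac{\theta+1}{2}+\frac{k}{\theta}\,\mu z_k .\]
Using $\theta=1$ twice gives $z_1\le1$ and $z_2\le1+\mu$. Hence, whatever the value of $p$,
\[z_3\le g_\theta(\mu):=\frac{\theta+1}{2}+\frac2\theta\,\mu(1+\mu).\]

Now let $R$ be any role and let $p>c(R)/4$. Some role of $p^{(4)}$ has time at least $4p$, and therefore blocks $R$. Inequality \eqref{eq_key} with two jobs per machine yields $Z(R)\le\frac32\rho p\,(1+\mu\,g_\theta(\mu))$. We let $p$ tend to $c(R)/4$ and take the supremum over $R$. Since $1/\nu=1-\mu$, we obtain
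\begin{equation}\label{eq_four}
\frac4\rho\le\frac32\,(1-\mu)\big(1+\mu\,g_\theta(\mu)\big).
\end{equation}
For $\theta=1$ and $\theta=2$, the right-hand side respectively equals
\[\frac32\big(1+\mu^2-2\mu^4\big)\qquad\text{and}\qquad\frac32\Big(1+\frac\mu2-\frac{\mu^2}{2}-\mu^4\Big).\]
Let $\mu^*=(\sqrt3-1)/2\approx0.366$. The first expression increases on $[0,\mu^*]$. The second decreases on $[\mu^*,1]$, since $\mu+4\mu^3>1/2$ there. As $g_1(\mu^*)=g_2(\mu^*)=2$, both take the value $\frac94(\sqrt3-1)$ at $\mu^*$. Thus $4/\rho\le\frac94(\sqrt3-1)$, which is equivalent to $\rho\ge\rho^*$.
\end{proof}

\begin{theorem}\label{thm_prompt}
Every prompt deterministic strongly local mechanism has coordination ratio at least $5/2$, even for pure equilibria of $R||\sum C_j$.
\end{theorem}
\begin{remark}
This matches Equal Sharing \cite{CCG11}. For anonymous policies the bound can be read off the load balancing instance of \cite{CFK11}, because identical jobs must then complete together. The theorem shows that identifiers do not help.
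\end{remark}
\begin{proof}
By promptness, every role of $p^{(k)}$ has time at most $kp$. For any role $R$ and any $p>c(R)/(k+1)$, some role of $p^{(k+1)}$ blocks $R$. By \eqref{eq_key} with $\theta=1$ and \eqref{eq_mu}, we get $Z(R)\le\rho p+(\nu-1)k^2p$. Hence $(k+1)\nu\le\rho+(\nu-1)k^2$. The cases $k=1$ and $k=2$ read $\nu+1\le\rho$ and $4-\nu\le\rho$. Adding them gives $\rho\ge5/2$.
\end{proof}

\subsection{The Throttled Sharing policy}
The equality case in the proof of Theorem~\ref{thm_lower} suggests a policy. Set $\lambda^*:=8/(3\sqrt3)$ and $\mu^*:=(\sqrt3-1)/2$, so that $\lambda^*/(1-\mu^*)=\rho^*$. Define $h_0:=0$ and
\[h_1:=\lambda^*\approx1.540,\qquad h_2:=\lambda^*(1+\mu^*)\approx2.103,\qquad h_3:=2\lambda^*\approx3.079,\qquad h_k:=k\quad\text{for }k\ge4 .\]
Under \emph{Throttled Sharing}, a resource with $k$ unfinished jobs processes each of them at rate $1/h_k$. This is feasible because $h_k\ge k$. We start with a lemma on these constants.

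\begin{lemma}\label{lem_h}
All integers $k,o\ge0$ satisfy $o\,h_{k+1}\le\lambda^*\,o(o+1)/2+\mu^*\,k\,h_k$.
\end{lemma}
\begin{proof}
We have $2\mu^*(1+\mu^*)=1$ and $h_4=\lambda^*(3/2+3\mu^*)$. For $k=0,1,2,3$, the right-hand side minus the left-hand side is therefore $\lambda^*/2$ times
\[o(o-1),\qquad(o-1)(o-2\mu^*),\qquad(o-1)(o-2),\qquad(o-2)(o-6\mu^*),\]
respectively. Since $0<2\mu^*<1$ and $2<6\mu^*<3$, these are non-negative at every integer. For $k\ge4$, the AM--GM inequality gives
\[\frac{\lambda^*}{2}o^2+\mu^*k^2+\frac{\lambda^*}{2}o\ \ge\ o\Big(\sqrt{2\lambda^*\mu^*}\,k+\frac{\lambda^*}2\Big)\ \ge\ o\,(1.06\,k+0.76)\ \ge\ o\,(k+1).\qedhere\]
\end{proof}

\begin{theorem}\label{thm_upper}
In the congestion model with unit weights, Throttled Sharing induces an exact potential game, and every coarse-correlated equilibrium costs at most $\rho^*\,\OPT$.
\end{theorem}
\begin{proof}
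For a pure assignment $x$, let $k_e(t)$ be the number of players on $e$ with $p_{ej}\ge t$, and let $o_e(t)=|O_e(t)|$. All unfinished jobs on a resource have received the same amount of processing, so
\[C_j(x)=\sum_{e\in x_j}\int_0^{p_{ej}}h_{k_e(t)}\,dt\qquad\text{and}\qquad C(x)=\sum_e\int_0^\infty k_e(t)\,h_{k_e(t)}\,dt .\]
It follows that Rosenthal's function $\sum_e\int_0^\infty\sum_{k=1}^{k_e(t)}h_k\,dt$ is an exact potential \cite{Ros73}. A deviating player raises each $k_e(t)$ by at most one, and $h$ is increasing. By Lemma~\ref{lem_h} and \eqref{eq_opt},
\[\sum_jC_j(x_{-j},x_j^*)\le\sum_e\int_0^\infty o_e(t)\,h_{k_e(t)+1}\,dt\le\lambda^*\,\OPT+\mu^*\,C(x).\]
This is \eqref{eq_smooth}.
\end{proof}

With $h_k=k$ and the inequality $o(k+1)\le\frac56o(o+1)+\frac13k^2$ for integers $k,o\ge0$ from \cite{CCG11}, the same proof gives the bound $5/2$ for Equal Sharing in the congestion model.

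\subsection{A barrier for vector fitting}

\begin{theorem}\label{thm_sdp}
For every deterministic strongly local mechanism, there is an instance of $R||\sum C_j$ with a pure equilibrium $x$ such that every feasible (SDP-SR) solution has value less than $C(x)/2.47$.
\end{theorem}
\begin{proof}
Suppose that $C(x)\le\rho\,\SDP$ for all pure equilibria of all unit-weight instances. By weak duality it suffices to show $\rho>2.47$. We claim that Section~\ref{sec_tool} now also holds when $\theta=3/2$ is allowed. The integrality of $\theta$ was used only to construct the assignment of cost $A$ in Lemma~\ref{lem_tree}. We replace that assignment by an SDP solution of the same cost.

Consider a population of $n\ge2$ jobs and the $\ell=n/\theta$ machines opened for it, on which the jobs have processing time $p$. Take two regular simplices: vectors $e_i$ with $\langle e_i,e_{i'}\rangle=\mathbf 1_{\{i=i'\}}/\ell-1/\ell^2$, and unit vectors $d_j$ with $\langle d_j,d_k\rangle=-1/(n-1)$ for $j\ne k$. For these machines and jobs, set
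\[u_{ij}:=\frac{u_0}{\ell}+e_i\otimes d_j ,\]
where the tensor products of different populations lie in mutually orthogonal spaces that are orthogonal to $u_0$. All remaining vectors are zero.

Then $\|u_{ij}\|^2=\langle u_0,u_{ij}\rangle=1/\ell$. For $i\ne i'$ and $j\neq k$ in the same population,
\[\langle u_{ij},u_{i'j}\rangle=0,\qquad\langle u_{ij},u_{ik}\rangle=\frac{n-\ell}{\ell^2(n-1)}\ge0,\qquad\langle u_{ij},u_{i'k}\rangle=\frac{n}{\ell^2(n-1)}\ge0 .\]
Inner products across populations are also non-negative, so the solution is feasible. Different populations use different machines, and this one contributes
\[pn+p\,\ell\binom n2\frac{n-\ell}{\ell^2(n-1)}=pn\,\frac{\theta+1}{2}.\]
This proves the claim.

We may therefore use \eqref{eq_four} with $\theta=3/2$. Since $2\mu^4\ge\frac58\mu^2-\frac{25}{512}$ and $\frac38\mu-\frac12\mu^2\le\frac{9}{128}$, we get
\[\frac4\rho\le\frac32+\frac38\mu+\frac18\mu^2-2\mu^4\le\frac32+\frac{25}{512}+\frac9{128}=\frac{829}{512}.\]
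Hence $\rho\ge2048/829>2.47$.
\end{proof}

\section{General weights}\label{sec_weighted}

\subsection{Optimality of Proportional Sharing under two axioms}

\begin{theorem}\label{thm_iia}
Every deterministic strongly local mechanism whose policies are scale-free and satisfy IIA has coordination ratio at least $(3+\sqrt5)/2$, even for pure equilibria of $R||\sum w_jC_j$.
\end{theorem}
\begin{remark}
Promptness is not assumed. The bound is attained by Proportional Sharing, which is scale-free and completes jobs in the order of their Smith ratios.
\end{remark}
\begin{proof}
Let the ratio be $\rho<\infty$. The times $c$ of Lemma~\ref{lem_ramsey} inherit scale-freeness. They also inherit IIA, for two entries that appear in the same relative order in two configurations. Indeed, both configurations can be realized on one machine with the same identifiers for these two entries, and strict inequalities persist for small $\varepsilon$.

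We first show that $Z(R)=\nu\,\kappa(R)$ for every role $R$. Rescaling a role does not change $Z/\kappa$, since its trees can be rescaled with it. Given any role $R'$, rescale it so that $w(R')=w(R)$ and $c(R')=(1-\varepsilon)c(R)$. Every role blocking $R$ then blocks $R'$, so $Z(R)\ge Z(R')$. Hence $Z(R)/\kappa(R)\ge(1-\varepsilon)Z(R')/\kappa(R')$, and the claim follows. Inequality \eqref{eq_key} with $\theta=1$ now says that every role $B=(b,s)$ satisfies
\begin{equation}\label{eq_linear}
\nu\,\kappa(B)\le\rho\,w(B)\,p(B)+(\nu-1)\sum_{Q\text{ role of }b-s}\kappa(Q).
\end{equation}

Fix $q>\varphi$ and let $a_i:=(\varphi^i,q^i)$ for $i\ge0$. We next show that whenever $a_i$ appears before $a_{i+1}$ in a configuration, its time is at most that of $a_{i+1}$. Suppose this fails once. By IIA and scale-freeness, the time of $a_i$ is then at least that of $a_{i+1}$, for every $i$ and every such configuration. Consider $L=\lceil(\varphi q)^{n/2}\rceil$ copies of $a_0$ followed by $a_1,\dots,a_n$, all confined to one machine. Every copy of $a_0$ has time at least $q^n$, so the cost is at least $Lq^n$. Processing the jobs in the listed order costs at most
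\[L^2+\Big(\sum_{i=1}^n\varphi^i\Big)\Big(L+\sum_{i=1}^nq^i\Big)=O(L^2).\]
Since $q^n/L\to\infty$, this contradicts $\rho<\infty$.

Let $T_n$ be the time of $a_n$ in the configuration $(a_0,\dots,a_n)$. By the previous paragraph it is the largest time in that configuration, so $T_n\ge\sum_{i=0}^nq^i$. Apply \eqref{eq_linear} to this role. For $n=0$ we get $T_0\le\rho$. For $n\ge1$, the roles of $(a_0,\dots,a_{n-1})$ have times at most $T_{n-1}$ and total weight less than $\varphi^n/(\varphi-1)=\varphi^{n+1}$. Dividing by $\varphi^nq^n$ gives
\[\nu\,\frac{T_n}{q^n}\le\rho+(\nu-1)\,\frac{\varphi}{q}\cdot\frac{T_{n-1}}{q^{n-1}} .\]
As $\varphi<q$, induction yields $T_n/q^n\le\rho$ for all $n$. Thus $\rho\ge\sum_{i\ge0}q^{-i}=q/(q-1)$. Letting $q$ tend to $\varphi$ gives $\rho\ge\varphi/(\varphi-1)=\varphi^2$.
\end{proof}

\subsection{The Delayed Sharing policy}
We now give up IIA. For an assignment $x$, let $W_e(t)$ be the total weight of the players on $e$ with $\delta_{ej}\ge t$. Under Proportional Sharing, player $j$ finishes on $e$ at time $\int_0^{\delta_{ej}}W_e(t)\,dt$ \cite{CCG11}. Set $\lambda:=1.781$, $\beta:=3/5$, and
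\[\psi(w,V):=\max_{0\le v\le w}\Big(w^2-\frac{v^2}2+vV\Big)=\begin{cases}w^2+V^2/2&\text{if }V\le w,\\ w^2/2+wV&\text{if }V\ge w.\end{cases}\]
This is a pointwise form of the right-hand side of the first constraint of (SDP-SR). The policy \emph{Delayed Sharing} runs Proportional Sharing, but releases $j$ only at time
\[\frac{\lambda}{w_j}\int_0^{\delta_{ej}}\psi\big(w_j,\ \beta\,(W_e(t)-w_j)\big)\,dt .\]
It is anonymous and scale-free. The first property below shows that no job is released before it is finished. The second will determine the ratio.

\begin{lemma}\label{lem_psi}
The function $\psi$ has the following properties.
\begin{itemize}
\item $\lambda\,\psi(w,\beta U)\ge w(w+U)$ for all $w,U\ge0$.
\item $\sum_j\psi\big(w_j,\beta(W-w_j)\big)\ge0.565\,W^2$ for all weights $w_j\ge0$ with sum $W$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\beta U\le w$, the first property reads $(\lambda-1)w^2-wU+\lambda\beta^2U^2/2\ge0$. This holds because $2\lambda(\lambda-1)\beta^2>1$. If $\beta U\ge w$, it reduces to $(\lambda\beta-1)U\ge(1-\lambda/2)w$, that is, to $0.0686\,U\ge0.1095\,w$. This follows from $U\ge5w/3$.

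For the second property, assume $W=1$. Write $w_j=y_j+d_j$ with $y_j=\min\{w_j,3/8\}$, and let $D=\sum_jd_j$. Then
\[\psi\big(w_j,\beta(1-w_j)\big)=0.6\,w_j-0.1\,w_j^2+1.28\,d_j^2=0.6\,w_j-0.1\,y_j^2-0.075\,d_j+1.18\,d_j^2 .\]
At most two of the $d_j$ are positive, so $\sum_jd_j^2\ge D^2/2$. The $y_j$ lie in $[0,3/8]$ and sum to $1-D$, which gives $\sum_jy_j^2\le9/32+(1/4-D)^2$. Indeed, for $D\le1/4$ the maximum is attained at $(3/8,3/8,1/4-D)$ by convexity, and for $D>1/4$ the sum is at most $\frac38\cdot\frac34$. The total is therefore at least $0.565625-0.025\,D+0.49\,D^2>0.565$.
\end{proof}

\begin{theorem}\label{thm_delayed}
In the congestion model with arbitrary weights, every coarse-correlated equilibrium under Delayed Sharing costs at most $2.6137\cdot\OPT$.
\end{theorem}
\begin{remark}
This covers mixed Nash equilibria, which always exist. We do not claim that pure equilibria exist under this policy.
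\end{remark}
\begin{proof}
The argument is the vector fitting of \cite{Kas25} with truncated vectors, written pointwise. Let $O$ be a set of players, let $V\ge0$, and put $v_j=\min\{w_j,V\}$. Since $(V-\sum_{j\in O}v_j)^2\ge0$ and $0\le v_j\le w_j$,
\[\sum_{j\in O}\psi(w_j,V)=\sum_{j\in O}\Big(w_j^2-\frac{v_j^2}{2}+v_jV\Big)\le\sum_{j\in O}w_j^2+\sum_{\substack{j,k\in O\\ j<k}}w_jw_k+\frac{V^2}2 .\]
Fix a pure assignment $x$, and apply this with $O=O_e(t)$ and $V=\beta W_e(t)$. As $\psi$ is non-decreasing in $V$, equation \eqref{eq_opt} gives
\[\sum_jw_jC_j(x_{-j},x_j^*)\le\lambda\sum_e\int_0^\infty\sum_{j\in O_e(t)}\psi\big(w_j,\beta W_e(t)\big)\,dt\le\lambda\,\OPT+0.18\,\lambda\sum_e\int_0^\infty W_e(t)^2\,dt .\]
By Lemma~\ref{lem_psi}, $C(x)\ge0.565\,\lambda\sum_e\int_0^\infty W_e(t)^2\,dt$. Hence \eqref{eq_smooth} holds with $\mu=36/113$, and $\lambda/(1-\mu)=1.781\cdot113/77<2.6137$.
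\end{proof}

\section{Concluding remarks}
We determined the best coordination ratio of deterministic strongly local mechanisms for unit weights, and for general weights under two axioms. For general weights without these axioms, the optimal ratio lies between $2.428$ and $2.614$. The bound for Proportional Sharing can thus be improved deterministically, but by less than $0.19$. Closing this gap is the main remaining question, and by Theorem~\ref{thm_sdp} an upper bound of $2.47$ or less cannot come from (SDP-SR). It would also be interesting to know whether a deterministic policy can beat Proportional Sharing while guaranteeing pure equilibria. Finally, our lower bounds do not cover policies that also see the processing times of their jobs on other machines.

\end{document}
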